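# How Far Is the Center from the Truth? Maximum Rank Aggregation as an Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Maximum rank aggregation* asks for a *center*, a ranking whose largest Kendall-tau distance to the input rankings is as small as possible. When the input consists of $s$ samples from a Mallows model on $n$ candidates, the hidden ranking is known to be an approximate center. We ask the converse question: is the center a good estimate of the hidden ranking? We answer it for every fixed dispersion $\phi\in(0,1)$, with high probability as $n\to\infty$.

Without outliers, the answer is no. For every $s$, the hidden ranking fails to be the unique center. When $(\log n)^{\omega(1)}\le s\le e^{o(n)}$, every center lies at distance
$$(1+o(1))\,\frac{1+\phi}{1-\phi}\sqrt{\frac{\phi n}{8\log s}}\;\log\log n$$
from the hidden ranking. Discarding a constant fraction $\delta\le 1/2$ of the samples as outliers changes the answer, even though no sample is corrupted. If ties are broken in favor of the ball containing the most samples, exact recovery has a sharp threshold at $c\sqrt n\log n$ samples, for an explicit $c=c(\phi,\delta)$. For $\log n\ll s\ll\sqrt n\log n$, the error has order $\sqrt n\log n/s$, and we determine its leading constant.

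**Keywords and phrases** Rank Aggregation, Center Problem, Mallows Model, Clustering with Outliers, Sharp Thresholds

## 1 Introduction

A rank aggregation rule can be judged by how well it represents the voters. If the votes are noisy observations of a true ranking, it can also be judged by how close it comes to that ranking. The standard model for the second view is due to Mallows [15]. In the model $M(\pi,\phi)$, a ranking $\tau$ of $n$ candidates has probability proportional to $\phi^{d(\pi,\tau)}$, where $d$ is the Kendall-tau distance and $\pi$ is the hidden ranking. For the *median* objective the two views agree. The median is the maximum likelihood estimate, and $O(\log n)$ samples suffice for it to equal $\pi$ [8].

The *center* objective is $\mathtt{Obj}(S,\sigma)=\max_{\tau\in S}d(\sigma,\tau)$, and its minimum is denoted by $\mathsf{OPT}(S)$. Yan and Chakraborty [1] studied it on Mallows samples. They showed that, given enough samples, $\pi$ nearly minimizes it. They then obtained a $(1+\varepsilon)$-approximation by estimating $\pi$, and extended this to a version in which a $\delta$ fraction of the input may be discarded as outliers.

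Their result concerns objective values and does not locate the optimal rankings. One might expect a center to approach $\pi$ quickly as samples accumulate, because the samples surround $\pi$ from all sides. We show that this does not happen, and that the option of discarding outliers repairs the failure.

### 1.1 Our Contribution

Throughout, $\phi\in(0,1)$ is fixed, $n\to\infty$, and $S$ is a list of $s=s(n)$ independent samples from $M(\pi,\phi)$. *With high probability* (w.h.p.) means with probability $1-o(1)$, and $a\sim b$ means $a=(1+o(1))b$. Logarithms are natural. We use the constants
$$p=\frac{\phi}{1+\phi},\qquad \beta=1-2p=\frac{1-\phi}{1+\phi},\qquad \mu=\frac{\phi}{1-\phi},\qquad v=\frac{\sqrt\phi}{1-\phi}.$$

▶ **Theorem 1.** *Suppose that $\log s/\log\log n\to\infty$ and $\log s=o(n)$. W.h.p., every center $\sigma$ satisfies*
$$d(\sigma,\pi)\;\sim\;\mathtt{Obj}(S,\pi)-\mathsf{OPT}(S)\;\sim\;\frac{1+\phi}{1-\phi}\sqrt{\frac{\phi n}{8\log s}}\;\log\log n .$$

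Thus, in this range, halving the error requires raising the number of samples to the fourth power. The theorem also gives the asymptotic value of the additive loss of $\pi$, for which [1, Theorem 5] gives an upper bound with an unspecified $o(n)$ term. Our next result shows that no sample size leads to exact recovery.

▶ **Theorem 2.** *For every $s=s(n)\ge1$, w.h.p. $\pi$ is not the unique center. If $s\le 5^{-n}\phi^{\,n-\binom n2}$, then w.h.p. $\pi$ is not a center at all.*

The bound on $s$ is optimal up to a factor $e^{O(n)}$. Indeed, among $n^2(1-\phi)^{-n}\phi^{-\binom n2}$ samples w.h.p. every ranking occurs, and then every ranking is a center.

We now allow outliers. Let $\mathtt{Obj}_\delta(S,\sigma)$ be the largest distance from $\sigma$ to a sample after the $\lfloor\delta s\rfloor$ farthest samples are removed. Its minimum is $\mathsf{OPT}_\delta(S)$, and its minimizers are the *$\delta$-centers*. A $\delta$-center is *preferred* if no other $\delta$-center has more samples within distance $\mathsf{OPT}_\delta(S)$.

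We allow any $\delta=\delta(n)\in(0,1/2]$ with $\log(1/\delta)=o(n)$. Let $\gamma(\delta)$ be the standard normal density at the point whose upper tail has mass $\delta$. The behavior is governed by
$$\rho=\frac{s\,\gamma(\delta)}{v\sqrt n},$$
which is asymptotically the expected number of samples on the boundary of the ball around $\pi$ of mass $1-\delta$.

▶ **Theorem 3.** *Let $\delta$ be as above, and suppose that $\delta$ is constant or that $\delta s/\log n\to\infty$. Fix $\varepsilon>0$ and put $\rho^*=\log n\big/\log\frac{(1+\phi)^2}{4\phi}$.*

*(a) If $\rho\ge(1+\varepsilon)\rho^*$, then w.h.p. $\pi$ is the unique preferred $\delta$-center.*

*(b) If $\rho\le(1-\varepsilon)\rho^*$, then w.h.p. $\pi$ is not a preferred $\delta$-center.*

For constant $\delta$, the threshold is therefore
$$s^*=\frac{v}{\gamma(\delta)\,\log\frac{(1+\phi)^2}{4\phi}}\;\sqrt n\,\log n .$$
Above the threshold, sorting by pairwise majority recovers $\pi$ [1, Theorem 17], and so w.h.p. it solves the problem with outliers exactly.

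To describe the error below the threshold, let $\mathrm{KL}(a\|p)$ be the relative entropy between Bernoulli distributions. For $x\in[-\beta,\beta]$ and $g\in[0,\beta]$, put
$$\Lambda(x)=\mathrm{KL}\Big(\frac{1-x}2\,\Big\|\,p\Big),\qquad J(g)=\int_{-g}^{\beta}\Lambda(x)\,dx .$$
Let $g^*\in(0,\beta)$ be the unique solution of $J(g)=g\Lambda(-g)$.

▶ **Theorem 4.** *Let $\delta$ be as above, and suppose that $\delta s/\log n\to\infty$ and $\rho=o(\log n)$. W.h.p., every $\delta$-center $\sigma$ satisfies*
$$d(\sigma,\pi)\sim\frac{\log(n\rho)}{\rho\,J(g^*)}\qquad\text{and}\qquad \mathtt{Obj}_\delta(S,\pi)-\mathsf{OPT}_\delta(S)\sim g^*\,d(\sigma,\pi).$$

In particular, for constant $\delta$, the number of samples needed for $\pi$ to be a $\delta$-center has order $\sqrt n\log n$ regardless of tie-breaking.

The results have a common explanation. A ranking at distance $N$ from $\pi$ is about $\beta N$ or more farther than $\pi$ from a typical sample. There are only about $\exp(N\log(n/N))$ such rankings, so one of them can be tailored to $O(\log n)$ samples and no more. The optimum spends this freedom on the samples near the boundary of the ball. Its distance from $\pi$ is thus set by the thickness of a boundary layer containing about $\log n$ samples. Without outliers this layer lies in the extreme tail, and more samples barely make it thinner. With outliers it lies at a prescribed quantile, where the samples become dense.

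The leading constants come from an inequality (Lemma 8). In terms of exponential moments, no ranking at distance $N$ from $\pi$ is easier to tailor than one obtained by $N$ disjoint adjacent swaps.

### 1.2 Related Works

The closest work is [1], from which we take both optimization problems. The center problem is NP-hard [2, 4], even for three rankings [14]. Our results describe its optimal solutions and do not depend on how these are computed.

Recovery of $\pi$ by the median and by other voting rules is studied in [6, 7, 8, 9]. The exponent $\Lambda(0)$ behind Theorem 3 also appears in Tang's error bounds for the maximum likelihood ranking [18]. Liu and Moitra [13] estimate $\pi$ under adversarial corruption by other methods.

Minimizing a quantile of the distances is a classical idea in robust statistics, for example in least median of squares [17]. In fixed Euclidean dimension, such estimators converge at a cube-root rate [12]. Nienkötter, Bian and Jiang [16] study quantile minimization in general spaces, prove breakdown bounds, and report experiments on rankings. We know of no earlier error rate or recovery threshold for the center of Mallows samples, with or without outliers.

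## 2 Preliminaries

We take $\pi$ to be the identity ranking of $[n]$ and put $m=\binom n2$. A pair of symbols is *inverted* in $\tau$ if $\tau$ and $\pi$ order it differently. The *level* of $\tau$ is $D(\tau)=d(\pi,\tau)$. A ranking *covers* a sample at radius $x$ if their distance is at most $x$. Define
$$\Delta_\sigma(\tau)=d(\sigma,\tau)-d(\pi,\tau).$$
If $N=d(\sigma,\pi)$, then $\Delta_\sigma(\tau)$ equals $N$ minus twice the number of pairs inverted in both $\sigma$ and $\tau$. In particular, $|\Delta_\sigma|\le N$.

We write $\Pr_q$ and $\mathbb E_q$ for the Mallows distribution with parameter $q>0$, and omit the subscript when $q=\phi$. Implied constants may depend on $\phi$ and on parameters declared fixed.

**Levels**

Let $I(x)$ be the number of rankings of level $x$. The repeated insertion description [11] gives $\sum_xI(x)q^x=\prod_{i=1}^n(1+q+\dots+q^{i-1})$. Hence $I$ is log-concave, $I(x)=I(m-x)$, and
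$$I(x)\le n^x,\qquad \sum_{y\le x}I(y)\le\binom{n+x}{x}\le\big(e(1+n/x)\big)^x. \tag{1}$$
Under $\Pr_q$, the level is a sum of independent truncated geometric variables. Uniformly for $q$ in a compact subset of $(0,1)$, its mean is $qn/(1-q)+O(1)$ and its variance is $qn/(1-q)^2+O(1)$. It satisfies the central limit theorem.

**Blocks**

Partition $[n]$ into intervals, called blocks, and condition on the set of positions that each block occupies in $\tau$. This fixes the number of inversions between different blocks. The weight $q^{D(\tau)}$ then factorizes, so the internal orders of the blocks are independent Mallows rankings, independent of the conditioning. This property is standard; see, e.g., [3].

Call $\{2i-1,2i\}$ a *basic pair*. Under $\Pr_q$, basic pairs are inverted independently, each with probability $q/(1+q)$. Suppose that $q$ lies in a compact subset of $(0,1)$ and that at least $n/5$ basic pairs are blocks. Given everything except the internal orders of these pairs, $D$ is a shifted binomial variable. Under this conditioning, therefore,
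$$\Pr\nolimits_q[D=x]=O(n^{-1/2}),\qquad \big|\Pr\nolimits_q[D=x+1]-\Pr\nolimits_q[D=x]\big|=O(1/n). \tag{2}$$
By averaging, these bounds also hold unconditionally. The second one upgrades the central limit theorem for $D$ to a local limit theorem.

**The upper tail**

Let $T(x)=\Pr[D\ge x]$ and $H=-\log T$. By log-concavity, $H$ is convex on the integers. For $t\to0$, we have $\log\mathbb Ee^{t(D-\mathbb ED)}\sim v^2nt^2/2$. The Gärtner–Ellis theorem [10] then gives the first of the following estimates. For integers $x=\mu n+y$ with $\sqrt n\ll y\ll n$,
$$H(x)\sim\frac{y^2}{2v^2n},\qquad H(x+1)-H(x)\sim\frac{y}{v^2n}. \tag{3}$$
The second follows by convexity, on comparing with the difference quotients between $y$ and $(1\pm\varepsilon)y$.

▶ **Lemma 5.** *Let $\delta\le1/2$ and $\log(1/\delta)=o(n)$, and put $w=v\sqrt n\,\delta/\gamma(\delta)$. Then $w\to\infty$ and $w=O(\sqrt n)$. Suppose that $T(x+1)<u\le T(x)$ for some $u\sim\delta$. Then $x=\mu n+o(n)$, $T(x)\sim\delta$ and $T(x+n^{2/3})=o(\delta)$. Moreover, $\Pr[D=x+j]$ is $\Theta(\delta/w)$ for $|j|\le w$, and is $(1+o(1))\delta/w$ for $j=o(w)$.*

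**Proof.** We may pass to a subsequence along which $\delta$ converges. If the limit is positive, the claims follow from the central and local limit theorems.

If $\delta\to0$, then $\gamma(\delta)\sim\delta\sqrt{2\log(1/\delta)}$, so $w\sim v\sqrt{n/(2\log(1/\delta))}$. By (3), $y=x-\mu n\sim2w\log(1/\delta)$, and the slope of $H$ is $(1+o(1))/w$ within distance $o(y)$ of $x$. Now use $\Pr[D=x']=T(x')(1-e^{H(x')-H(x'+1)})$. Finally, convexity gives $H(x+n^{2/3})-H(x)=\Omega(n^{2/3}/w)\to\infty$. ◀

**Conditioning on the levels**

We always expose the levels of all samples first. Given its level $x$, a sample has law $\Pr_q[\,\cdot\mid D=x]$, which does not depend on $q$. The samples remain independent.

For $1\le x\le m$, put $q_x=I(x-1)/I(x)$. By log-concavity, $q_x$ is nondecreasing in $x$, and $x$ is a mode of $D$ under $\Pr_{q_x}$. Call a level *typical* if it is $\mu n+o(n)$. Statements about typical levels are uniform over any given band of width $o(n)$.

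For fixed $q<1$, Chebyshev's inequality shows that a mode has probability $\Omega(n^{-1/2})$, and hence lies within $O(n^{3/4})$ of $qn/(1-q)$. Applying this to $q=\phi\pm\varepsilon$ shows that, for typical $x$,
$$q_x=\phi+o(1),\qquad \Pr\nolimits_{q_x}[D=x]=\Omega(n^{-1/2}). \tag{4}$$

The *pair matrix* of a set of samples has a row for each sample and a column for each basic pair. An entry is 1 if the sample inverts the pair, and 0 otherwise.

▶ **Lemma 6.**

*(a) Let $W$ be a set of $O(\log n)$ samples, chosen according to the levels, all of level at least $\mu n-o(n)$. There is $p'=p-o(1)$ such that the following holds. If an increasing property fails with probability $\exp(-n^{\Omega(1)})$ for a matrix of independent Bernoulli$(p')$ entries, then w.h.p. the pair matrix of $W$ has this property.*

*(b) If $x$ is typical, $N=d(\sigma,\pi)\ge1$ and $f\ge0$, then $\mathbb E[f(\Delta_\sigma)\mid D=x]\le O(N)\,\mathbb E_{q_x}f(\Delta_\sigma)$.*

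*(c) If $x$ is typical and $d(\sigma,\pi)=O(1)$, the law of $\Delta_\sigma$ given $D=x$ is within $o(1)$ of its unconditional law in total variation, uniformly in $\sigma$.*

**Proof.** (a) Redraw each sample of level $x$ from $\Pr_{q_x}$. By (4) and the monotonicity of $q_x$, the entries become independent with means at least some $p'=p-o(1)$. Conditioning on the original levels multiplies the failure probability by at most $(m+1)^{|W|}=\exp(O(\log^2n))$.

(b) If $N>n/8$, the claim follows from (4). Otherwise, at least $n/5$ basic pairs avoid all the symbols that occur in inverted pairs of $\sigma$. Take these basic pairs as blocks, and all other symbols as singleton blocks. The positions of the blocks determine $\Delta_\sigma$. Hence (2) gives $\Pr_{q_x}[D=x\mid\Delta_\sigma]=O(n^{-1/2})$, and we divide by the probability in (4).

(c) The ranking $\sigma$ arises from $O(1)$ adjacent swaps, so it only reorders symbols inside disjoint intervals of bounded total size. Let $Y$ be the list of internal orders of these intervals in a sample. It determines $\Delta_\sigma$. Under $\Pr_{q_x}$, the level is the sum of a bounded function of $Y$ and a variable independent of $Y$. Apply (2) with the basic pairs outside the intervals. It shows that $\Pr_{q_x}[D=x\mid Y]$ varies with $Y$ by $O(1/n)$, whereas its average is $\Omega(n^{-1/2})$. So conditioning changes the law of $Y$ by $o(1)$, and so does replacing $q_x$ with $\phi$. ◀

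▶ **Corollary 7.**

*(a) If $W$ is as in Lemma 6(a) and $|W|=o(\log n)$, then w.h.p. at least $n^{2/3}$ basic pairs are inverted by every sample in $W$.*

*(b) Fix $\varepsilon>0$. If $\sigma$ is obtained from $\pi$ by swapping $N$ basic pairs and $x$ is typical, then $\Pr[\Delta_\sigma>(\beta+\varepsilon)N\mid D=x]\le O(N)e^{-\Omega(N)}$.*

**Proof.** For (a), a column consists of ones with probability $(p')^{|W|}=n^{-o(1)}$. Apply the Chernoff bound and Lemma 6(a). For (b), under $\Pr_{q_x}$ the variable $\Delta_\sigma$ is a sum of $N$ independent signs of mean $\beta+o(1)$. Apply Hoeffding's inequality and Lemma 6(b). ◀

## 3 Moving Away from the Hidden Ranking

In this section, we bound how well a single ranking can be tailored to a set of samples. We start with one sample. The right-hand side below is the exact value for $N$ swaps of basic pairs.

▶ **Lemma 8.** *Let $0<q\le b\le1$ and $N=d(\sigma,\pi)$. Then*
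$$\mathbb E_q\,b^{\Delta_\sigma}\le\Big(\frac{b+q/b}{1+q}\Big)^N .$$
*In particular, $\mathbb E\Delta_\sigma\ge\beta N$.*

**Proof.** Put $a=q/b\le1$ and $F(\sigma)=\sum_\tau a^{d(\pi,\tau)}b^{d(\sigma,\tau)}$. The expectation equals $F(\sigma)/F(\pi)$. We bound the change in $F$ along a shortest sequence of adjacent swaps starting at $\pi$.

Let $\sigma'$ arise from $\sigma$ by swapping adjacent symbols $c,c'$, where $c$ precedes $c'$ in both $\sigma$ and $\pi$. Write $F(\sigma)=F_++F_-$, where $F_+$ is the sum over the rankings $\tau$ that place $c$ before $c'$.

We use the familiar exchange property of the Kendall-tau distance (see [8]). If both $\nu$ and $\tau$ place $c$ before $c'$, then exchanging these symbols in $\tau$ increases $d(\nu,\tau)$ by at least one. Indeed, the pair $\{c,c'\}$ contributes one, and each symbol lying between them in $\tau$ contributes zero or two. Taking $\nu=\pi$ and $\nu=\sigma$ gives $F_-\le abF_+=qF_+$. Since $b\le1/b$,
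$$\frac{F(\sigma')}{F(\sigma)}=\frac{bF_++F_-/b}{F_++F_-}\le\frac{b+q/b}{1+q}.$$
This proves the inequality. Both of its sides equal one at $b=1$, and comparing their left derivatives there gives the last claim. ◀

Extend $\Lambda$ to all real $x$ by
$$\Lambda(x)=\max_{\phi\le b\le1}\Big(x\log b-\log\frac{b+\phi/b}{1+\phi}\Big).$$
On $[-\beta,\beta]$ this is the Cramér transform of a random sign of mean $\beta$, so it agrees with the earlier definition. The function $\Lambda$ is continuous, convex and nonincreasing, and it vanishes exactly on $[\beta,\infty)$. Also, $2\Lambda(0)=\log\frac{(1+\phi)^2}{4\phi}$. We use the same integral as before to extend $J$ to $[0,1]$.

The function $g\Lambda(-g)-J(g)$ has derivative $-g\Lambda'(-g)$, which is positive for $g>0$. The function is negative at $0$, and it is positive at $\beta$ because $\Lambda$ is strictly convex on $[-\beta,\beta]$. Therefore $g^*$ is well defined, and it is the unique maximizer of $g/J(g)$ on $[0,1]$.

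▶ **Lemma 9.** *For every $\varepsilon>0$ there is a constant $N_0$ with the following property. For each $N$, let $W_N$ be a set of samples of typical level, chosen according to the levels. W.h.p., every $\sigma$ with $N=d(\sigma,\pi)\ge N_0$ satisfies*
$$\sum_{\tau\in W_N}\Lambda\big(\Delta_\sigma(\tau)/N\big)\le\log(1+n/N)+\varepsilon\,(|W_N|+\log n).$$

**Proof.** Choose a finite set $B\subset(\phi,1]$ such that restricting the maximum in the definition of $\Lambda$ to $B$ loses at most $\varepsilon/2$ on $[-1,1]$. For typical $x$ and large $n$, every $b\in B$ exceeds $q_x$. Lemmas 6(b) and 8 then give
$$\mathbb E\big[e^{N\Lambda(\Delta_\sigma/N)}\mid D=x\big]\le e^{\varepsilon N/2}\,|B|\,O(N)\,(1+o(1))^N\le e^{\varepsilon N}$$
once $N\ge N_0$ and $n$ is large. By independence and Markov's inequality, a given $\sigma$ violates the claim with probability at most $(1+n/N)^{-N}n^{-\varepsilon N}$. By (1), the total failure probability is at most $\sum_{N\ge1}(en^{-\varepsilon})^N=o(1)$. ◀

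## 4 Locating the Center

We first outline the proof of Theorem 1. The top $\log n$ levels span an interval of some length $L$. With $N$ swaps, we can move closer by $N$ to almost that many of the highest samples, but we then move farther by about $\beta N$ from the next ones. The two effects balance when $N=L-\beta N$.

**Proof of Theorem 1.** Put $w=v\sqrt{n/(2\log s)}$, $L=w\log\log n$ and $R=\mathtt{Obj}(S,\pi)$. The expression in the theorem equals $L/(1+\beta)$.

Let $x_0$ be the largest integer with $T(x_0)\ge1/s$. By Lemma 5 and (3), we have $T(x_0)\sim1/s$ and $x_0-\mu n\sim2w\log s$. Since $L=o(w\log s)$, the slope of $H$ is $(1+o(1))/w$ within distance $O(L)$ of $x_0$. Consequently,
$$sT(x_0-aL)=(\log n)^{a+o(1)}\qquad\text{for every fixed real }a.$$
Hence w.h.p. $R=x_0+o(L)$. Also, for every fixed $a>0$, w.h.p. the number of samples of level at least $x_0-aL$ is $(\log n)^{a+o(1)}$. All these levels are typical. Fix a small $\varepsilon>0$.

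*A ranking better than $\pi$.* Call a sample *high* if its level is at least $x_0-(1-\varepsilon)L$, *low* if its level is below $x_0-2L$, and *intermediate* otherwise. There are $o(\log n)$ high samples. By Corollary 7(a), we can choose $N_1=\lfloor L/(1+\beta)\rfloor$ basic pairs inverted by all of them, looking only at the high samples. Let $\sigma_1$ be obtained from $\pi$ by swapping these pairs.

Every high sample is within distance $R-N_1$ of $\sigma_1$. Every low sample is within distance $x_0-2L+N_1\le x_0-L$. There are at most $(\log n)^3$ intermediate samples, and $N_1/\log\log n\to\infty$. By Corollary 7(b), w.h.p. all of them are within distance
$$x_0-(1-\varepsilon)L+(\beta+\varepsilon)N_1\le x_0-\frac L{1+\beta}+2\varepsilon L .$$
Therefore
$$\mathsf{OPT}(S)\le R-\frac{L}{1+\beta}+3\varepsilon L. \tag{5}$$

*The position of a center.* Let $\sigma$ be any center and let $N=d(\sigma,\pi)$. The triangle inequality and (5) give
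$$N\ge R-\mathsf{OPT}(S)\ge\frac L{1+\beta}-3\varepsilon L. \tag{6}$$
In particular, $N\to\infty$. Let $W$ consist of the samples of level at least $x_0-(1+\varepsilon)L$, so that $|W|/\log n\to\infty$. Apply Lemma 9 with $W_N=W$ and with error parameter $\Lambda(\beta-\varepsilon)/2$. It shows that some $\tau\in W$ has $\Delta_\sigma(\tau)>(\beta-\varepsilon)N$. Thus
$$\mathsf{OPT}(S)\ge x_0-(1+\varepsilon)L+(\beta-\varepsilon)N .$$
Together with (5), this yields $(\beta-\varepsilon)N\le\beta L/(1+\beta)+5\varepsilon L$. Since $\varepsilon$ is arbitrary, both $N$ and $R-\mathsf{OPT}(S)$ in (6) are $(1+o(1))L/(1+\beta)$. ◀

## 5 No Sample Size Suffices

For Theorem 2, a single swap is enough. Unless $s$ is enormous, the top two levels contain few samples, and these samples share an inverted pair. For enormous $s$, the top level may contain many samples, but each of them inverts almost every pair.

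**Proof of Theorem 2.** Fix a large constant $A$. We bound the failure probability by $e^{-A}+1/(\phi A)+o(1)$, which suffices.

Let $R=\mathtt{Obj}(S,\pi)$, and let $x_0$ be the least integer $x\ge0$ with $sT(x)\le A$. Except with probability $e^{-A}$, we have $R\ge x_0-1$. The first sample alone shows that w.h.p. $R\ge\mu n-o(n)$. Assume both bounds, and put $j_0=\lceil n/\log\log n\rceil$.

*Case 1: $x_0\le m-j_0$.* By log-concavity and (1), every $j\ge j_0$ satisfies
$$\frac{I(j+1)}{I(j)}\le I(j_0)^{1/j_0}=O(\log\log n).$$
By the symmetry of $I$, it follows that $\Pr[D=x-1]\le O(\log\log n)\Pr[D=x]$ for $x\le m-j_0$. Hence $sT(x_0-2)=O((\log\log n)^2)$, and w.h.p. only $o(\log n)$ samples have level at least $R-1$. By Corollary 7(a), they share an inverted basic pair. Swapping this pair in $\pi$ gives objective value at most $R-1$, so $\pi$ is not a center.

By (1) and symmetry, $T(m-n)\le4^n\phi^{m-n}$. So if $s\le5^{-n}\phi^{n-m}$, then $x_0\le m-n$ and we are in Case 1. This proves the second assertion of the theorem.

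*Case 2: $x_0>m-j_0$.* If $R=m$, then every ranking is at least as good as $\pi$, so assume that $R<m$. It suffices to find a pair $\{i,i+1\}$ inverted by all samples of level $R$, because swapping it gives objective value at most $R$.

Let $k_x$ be the number of samples of level $x$, and let $\theta_x=I(x+1)/I(x)$. Then
$$\mathbb E\sum_{x=x_0-1}^{m-1}k_x\theta_x=\frac{sT(x_0)}\phi\le\frac A\phi .$$
Thus $k_R\theta_R\le A^2$, except with probability $1/(\phi A)$. If $\theta_R>1/2$, then $k_R\le2A^2$ and Corollary 7(a) applies.

Suppose that $\theta_R\le1/2$. Exchanging the symbols $i$ and $i+1$ maps the rankings of level $R$ that do not invert this pair injectively into level $R+1$. So a sample of level $R$ leaves the pair uninverted with probability at most $\theta_R$. Let $Y$ count the pairs $\{i,i+1\}$ inverted by all $k_R$ samples. Then
$$\mathbb EY\ge(n-1)(1-\theta_R)^{k_R}\ge(n-1)e^{-2A^2}.$$
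Omitting one sample changes $Y$ by at most the number of these pairs that it leaves uninverted. This number is at most $m-R\le j_0$, and its mean is at most $\theta_Rn$. The Efron–Stein inequality [5] gives
$$\operatorname{Var}Y\le k_R\,j_0\,\theta_Rn\le A^2j_0n=o(n^2).$$
By Chebyshev's inequality, w.h.p. $Y>0$. ◀

## 6 The Center with Outliers

Put $z=\lfloor\delta s\rfloor$ and $R=\mathtt{Obj}_\delta(S,\pi)$, so that $R$ is the $(z+1)$-th largest level. Let $w$ be as in Lemma 5, and note that $\delta s=\rho w$. Unless stated otherwise, we assume in this section that $\delta s/\log n\to\infty$.

We first count the samples near level $R$ and rule out distant rankings. We then prove Theorem 4, followed by Theorem 3. Let $C(x)$ be the number of samples of level at least $x$.

▶ **Lemma 10.** *W.h.p. $R$ is typical, and the following hold uniformly in $j$.*

*(a) For bounded $j$, the number of samples of level $R+j$ is $(1+o(1))\rho+o(\log n)$.*

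*(b) For $j=o(w)$, we have $C(R+j)=z-(1+o(1))\rho j+O(\rho)+o(\log n)$.*

*(c) For $1\le j\le w$, we have $C(R-j)\ge z+c\rho j-o(\log n)$, where $c>0$ is a constant. At most $O(\rho j)+o(\log n)$ samples have level in $[R-j,R+j]$.*

*(d) $C(R+n^{2/3})=o(\delta s)$.*

**Proof.** Generate the levels as $\max\{x:T(x)\ge U_r\}$, with $U_1,\dots,U_s$ independent and uniform on $[0,1]$. The $i$-th smallest $U_r$ can be represented as $\Gamma_i/\Gamma_{s+1}$, where the $\Gamma_i$ are partial sums of independent exponential variables of mean one.

Put $u=\Gamma_{z+1}/\Gamma_{s+1}$. Then $T(R+1)<u\le T(R)$, and w.h.p. $u\sim\delta$ and $\Gamma_{s+1}\sim s$. By the strong law of large numbers, w.h.p.
$$\Gamma_{z+1+i}-\Gamma_{z+1}=i+o(|i|)+o(\log n)$$
simultaneously for all positive and negative $i$ in range. Since $C(x)$ counts the $U_r$ that are at most $T(x)$, we obtain, uniformly in $x$,
$$C(x)-z=(1+o(1))\,s\,(T(x)-u)+o(\log n).$$
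Every claim now follows from Lemma 5 with $x=R$. ◀

▶ **Lemma 11.** *There is a constant $A$ such that w.h.p. every $\sigma$ with $d(\sigma,\pi)\ge A(1+(\log n)/\rho)$ has $\mathtt{Obj}_\delta(S,\sigma)>R$.*

**Proof.** For $N\ge A(1+(\log n)/\rho)$, put $j=\lfloor\beta\min(N,w)/2\rfloor$ and $Q=\rho j$. For large $A$ and $n$, we have $j\ge\beta\min(N,w)/4$. Since $\rho w/\log n\to\infty$, this gives $Q\ge(\beta A/4)\log n$.

Let $W_N$ consist of the samples with level in $[R-j,\;R+\min(N,n^{2/3})]$. These levels are typical. By Lemma 10(c), $|W_N|=O(Q)$, where for $N>w$ we also use $z\le\rho w=O(Q)$. The implied constant does not depend on $A$.

Suppose that $d(\sigma,\pi)=N$ and $\mathtt{Obj}_\delta(S,\sigma)\le R$. By Lemma 10(c), at radius $R$ the ranking $\sigma$ covers at least $(c-o(1))Q$ samples of level at least $R-j$. Each of them has $\Delta_\sigma\le j\le\beta N/2$ and level at most $R+N$. If $N>n^{2/3}$, then by Lemma 10(d) only $o(\delta s)=o(Q)$ of them have level above $R+n^{2/3}$. So in every case at least $cQ/2$ of them lie in $W_N$. Lemma 9 now gives
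$$\tfrac12\,c\,\Lambda(\beta/2)\,Q\le2\log n+O(\varepsilon Q).$$
This is impossible if we first choose $\varepsilon$ small and then $A$ large. ◀

### 6.1 Below the threshold

Assume that $\rho=o(\log n)$, and put $L=\log(n\rho)/\rho$. Since $\rho=\delta s/w\ge n^{-1/2}$ for large $n$, we have $\rho L=\Theta(\log n)$. Moreover, $L\to\infty$ and $L=o(w)$. Lemma 10(b) therefore becomes
$$C(R+j)=z-\rho j+o(\log n)\qquad\text{for }j=O(L). \tag{7}$$

▶ **Lemma 12.** *Fix $\eta>0$. W.h.p., every $\sigma$ with $N=d(\sigma,\pi)\in[\eta L,L/\eta]$ and $\mathtt{Obj}_\delta(S,\sigma)=R-gN$ for some $g\ge0$ satisfies $NJ(g)\le(1+o(1))L$.*

**Proof.** The triangle inequality gives $g\le1$. Let $W$ consist of the samples with level within $2L/\eta$ of $R$. By (7), $|W|=O(\log n)$.

Define $h(x)=\Lambda((R-gN-x)/N)$. This function is nondecreasing, and it vanishes for $x\le R-2N$. A sample $\tau$ covered by $\sigma$ at radius $R-gN$ has $\Lambda(\Delta_\sigma(\tau)/N)\ge h(D(\tau))$. Its level is at most $R+N$, so it belongs to $W$ unless $h(D(\tau))=0$.

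At least $s-z$ samples are covered. The sum of $h$ over their levels is at least the sum of $h$ over the $s-z$ lowest levels. By (7), for $1\le i=O(\log n)$ the $(z+i)$-th largest level is $R-i/\rho+o(L)$. Hence
$$\sum_{\tau\in W}\Lambda(\Delta_\sigma(\tau)/N)\ \ge\sum_{1\le i\le2\rho N}\Lambda\Big(-g+\frac i{\rho N}+o(1)\Big)=\rho NJ(g)+o(\log n).$$
By Lemma 9 with arbitrarily small $\varepsilon$, the left-hand side is at most $\log(1+n/N)+o(\log n)=(1+o(1))\rho L$. ◀

Next, we construct a ranking that meets this bound. It swaps basic pairs that are inverted unusually often by the samples near the boundary, with a stronger bias at higher levels.

▶ **Lemma 13.** *W.h.p., $R-\mathsf{OPT}_\delta(S)\ge(1-o(1))\,L\,g^*/J(g^*)$.*

**Proof.** Write $g=g^*$. Fix a small $\varepsilon>0$ and a large integer $k$, and put
$$\eta=\frac{g+\beta}k,\qquad N=\Big\lfloor\frac{(1-\varepsilon)L}{J(g)}\Big\rfloor,\qquad x_i=-g+i\eta\quad(1\le i\le k).$$
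Note that $x_i\in(-\beta,\beta]$. Let *band* $i$ consist of the samples with level in $(R+(1-i)\eta N,\;R+(2-i)\eta N]$. By (7), its size is $K_i=\rho\eta N+o(\log n)$. Let $K=\sum_iK_i=O(\log n)$.

We claim that w.h.p. the pair matrix of these $K$ samples has the following property:

> There are $N$ columns such that, apart from at most $2Ke^{-\eta^2N/2}$ rows in total, each row of each band $i$ has at least $(1-x_i-\eta)N/2$ ones in these columns.

The property is increasing. By Lemma 6(a), it suffices to show that it fails with probability $\exp(-n^{\Omega(1)})$ for independent Bernoulli$(p')$ entries.

Call a column *good* if, for every $i$, it has exactly $\lceil K_i(1-x_i)/2\rceil$ ones in band $i$. Since $\Lambda$ is nonincreasing, $\sum_i\eta\Lambda(x_i)\le J(g)$. By Stirling's formula, a column is good with probability
$$\exp\Big(-\sum_iK_i\Lambda(x_i)-o(\log n)\Big)\ge e^{-\rho NJ(g)}\,n^{-o(1)}\ge(n\rho)^{-1+\varepsilon}\,n^{-o(1)} .$$
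Because $n\rho\ge\sqrt n$ and $N=O((\log n)/\rho)$, the expected number of good columns is at least $Nn^{\varepsilon/2-o(1)}$. Except with probability $\exp(-n^{\Omega(1)})$, we can therefore form $\lceil n^{\varepsilon/3}\rceil$ disjoint batches of $N$ good columns.

Condition on which columns are good. The columns remain independent. By symmetry, an entry of a good column in band $i$ equals one with probability at least $(1-x_i)/2$. By Hoeffding's inequality, a given row has too few ones in a given batch with probability at most $e^{-\eta^2N/2}$. By Markov's inequality, each batch witnesses the property with probability at least $1/2$. The batches are independent, so the claim follows.

Choose such $N$ columns, looking only at the samples in the bands. Let $\sigma_1$ be obtained from $\pi$ by swapping the corresponding pairs. Since $N\to\infty$, there are $o(\log n)$ exceptional rows. Every other sample in band $i$ has $\Delta_{\sigma_1}\le(x_i+\eta)N$, so its distance from $\sigma_1$ is at most
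$$R+(2-i)\eta N+(x_i+\eta)N=R-(g-3\eta)N .$$

We check that almost all samples below the bands are also covered at this radius. Their levels are at most $R+\eta N-(g+\beta)N$. Those of level below $R-2N$ are covered by the triangle inequality. The rest number $O(\log n)$. By Corollary 7(b) and Markov's inequality, w.h.p. all but $o(\log n)$ of them have $\Delta_{\sigma_1}\le(\beta+\eta)N$, and so are covered.

Finally, by (7), there are $z-\rho\eta N+o(\log n)$ samples above the bands. Since $\rho\eta N=\Omega(\log n)$, fewer than $z$ samples are uncovered in total. Thus $\mathsf{OPT}_\delta(S)\le R-(g-3\eta)N$. Let $\varepsilon\to0$ and $k\to\infty$. ◀

**Proof of Theorem 4.** Let $\sigma$ be a $\delta$-center and let $N=d(\sigma,\pi)$. Write $R-\mathsf{OPT}_\delta(S)=gN$, where $g\in[0,1]$. Lemma 13 gives $N=\Omega(L)$, and Lemma 11 gives $N=O(L)$. By Lemmas 12 and 13,
$$(1-o(1))\,L\,\frac{g^*}{J(g^*)}\le gN\le(1+o(1))\,L\,\frac g{J(g)} .$$
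The continuous function $g/J(g)$ has the unique maximizer $g^*$ on $[0,1]$. Hence $g=g^*+o(1)$ and $N\sim L/J(g^*)$. ◀

### 6.2 The threshold

Recall that $\rho^*=(\log n)/(2\Lambda(0))$, where $\Lambda(0)=\mathrm{KL}(1/2\,\|\,p)$.

**Proof of Theorem 3(a).** Here $\delta s=\rho w\gg\log n$, so Lemmas 10 and 11 apply. By Lemma 11, we need only consider rankings $\sigma\ne\pi$ for which $N=d(\sigma,\pi)$ is at most a constant. By Lemma 10(a), each level within bounded distance of $R$ contains $(1+o(1))\rho$ samples.

Fix such a $\sigma$ and a radius $x\in\{R-1,R\}$. A sample with level outside $(x-N,x+N]$ is covered by $\sigma$ if and only if it is covered by $\pi$. There are $K=(2N+o(1))\rho$ samples with level in this interval, and $\pi$ covers $(1/2+o(1))K$ of them.

By Lemma 6(c), $\sigma$ covers a sample of level $x+j$ with probability $\Pr[\Delta_\sigma\le-j]+o(1)$. By Lemma 8,
$$\sum_{j=-N+1}^{N}\Pr[\Delta_\sigma\le-j]=\mathbb E[N-\Delta_\sigma]\le(1-\beta)N=2pN .$$
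So the number of these samples covered by $\sigma$ is a sum of $K$ independent indicators with average mean at most $p+o(1)$. By the relative-entropy form of the Chernoff bound, $\sigma$ covers at least as many samples as $\pi$ with probability at most
$$\exp\big(-(2N+o(1))\rho\,\Lambda(0)\big)\le n^{-(1+\varepsilon/2)N}.$$

By (1), there are at most $n^N$ choices of $\sigma$ for each $N$. Hence w.h.p. every such $\sigma$ covers strictly fewer samples than $\pi$, at both radii. At radius $R-1$, the ranking $\pi$ covers fewer than $s-z$ samples, so $\mathsf{OPT}_\delta(S)=R$. The comparison at radius $R$ shows that $\pi$ is the unique preferred $\delta$-center. ◀

**Proof of Theorem 3(b).** By passing to subsequences, it suffices to treat three cases.

Suppose first that $\delta$ is constant and $s\le n^{1/5}$. By (2), w.h.p. any two samples have levels that differ by at least two. Swap a pair $\{i,i+1\}$ inverted by the sample of level $R$. The resulting ranking has objective value at most $R-1$, so $\pi$ is not a $\delta$-center.

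In the other two cases, $\delta s/\log n\to\infty$. If $\rho=o(\log n)$, then $\pi$ is not a $\delta$-center by Lemma 13.

It remains to consider $\rho=\Theta(\log n)$. Let $W$ consist of the samples of level $R$ or $R+1$. By Lemma 10(a), $|W|\sim2\rho$, and the number $k_R$ of samples of level $R$ is $(1/2+o(1))|W|$. The ranking obtained from $\pi$ by swapping one basic pair covers, at radius $R$, all samples of level below $R$ and all samples of $W$ that invert the pair. So it covers more samples than $\pi$ if its column in the pair matrix of $W$ has more than $k_R$ ones.

For independent Bernoulli$(p')$ entries, a column has this many ones with probability
$$\exp\big(-(2+o(1))\rho\,\Lambda(0)\big)\ge n^{-1+\varepsilon/2}.$$
There is no such column with probability $\exp(-\Omega(n^{\varepsilon/2}))$. By Lemma 6(a), w.h.p. some ranking covers more samples than $\pi$ at radius $R$. Either $\mathsf{OPT}_\delta(S)<R$, or this ranking is a $\delta$-center that covers more samples than $\pi$. In both cases, $\pi$ is not a preferred $\delta$-center. ◀

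## 7 Conclusion

For fixed dispersion, the median recovers the hidden ranking from logarithmically many samples. The center with a constant fraction of outliers needs $\Theta(\sqrt n\log n)$ samples, and the plain center does not identify the hidden ranking at any sample size. The option of discarding outliers, introduced as a protection against corrupted input, is therefore useful even on uncorrupted input.

Several cases remain open. We have not determined the asymptotic error of the plain center for polylogarithmic or exponential $s$. Nor have we determined the error of the $\delta$-center when the number of outliers is positive but $O(\log n)$. It would also be interesting to let $\phi$ tend to one with $n$, and to find how the threshold moves when an adversary corrupts fewer samples than may be discarded.
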